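# Gaussian Zeroth-Order Optimization under Quadratic Regularity: Nearly Tight Bounds on Queries and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For quadratically regular functions on $\mathbb R^d$, the known query bound for Gaussian zeroth-order SGD is never below $d(\gamma_u/\gamma_l)\log(1/\varepsilon)$. We determine how far Hessian information can lower it when function values are exact. Put $\kappa=\sqrt{\gamma_u/\gamma_l}$. Quadratic regularity means that the objective has condition number $\kappa$ in some norm. Suppose that this norm is known, that its Banach–Mazur distance from a Euclidean norm is $\Delta$, and that $b$ values can be queried per round. We give a Gaussian method that uses $\tilde{\mathcal O}(\sqrt\kappa\,(\Delta+d/b))$ rounds. In large dimension and for relative accuracy $\varepsilon\le1/\kappa$, this is optimal up to logarithms in the worst case over such norms. The optimal query count is therefore $\tilde\Theta(d(\gamma_u/\gamma_l)^{1/4})$, and it is attained together with the optimal number of rounds. If only one Hessian is known, $\Omega(d\min\{d,\kappa\})$ queries are needed at accuracy $\kappa^{-2}$. Even then, the fourth-root rate can be recovered up to logarithms, after a polynomial overhead independent of $\varepsilon$.

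## 1 Introduction

In many large learning problems, such as black-box attacks and memory-limited fine-tuning, the loss can be evaluated but its gradient is unavailable. The task is to solve

$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$

from function values. Two costs matter: the number of values and the number of sequential rounds.

The paper *Stochastic Gaussian Zeroth-Order Optimization: Improved Convergence Analysis under Skewed Hessian Spectra*, cited below as [SGZO], analyzes Gaussian zeroth-order SGD (ZSG) under quadratic regularity with constants $\gamma_u,\gamma_l$. Without noise, its Theorem 4.7 gives the query bound

$$\mathcal O\Big(\frac{\gamma_u}{\gamma_l}\cdot\frac{\operatorname{tr}\mathbf M}{\lambda_{\min}(\mathbf M)}\log\frac1\varepsilon\Big),$$

where $\mathbf M$ is the Hessian. The second factor is always at least $d$. That paper closes by noting that $\gamma_u,\gamma_l$ are hard to control, and by proposing to build Hessian information into the estimator.

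We find the limits of that proposal. With $\kappa=\sqrt{\gamma_u/\gamma_l}$, the bound above is at best of order $d\kappa^2$. Whitening by one Hessian and adding momentum gives $d\kappa$. The optimal order turns out to be $d\sqrt\kappa$. Reaching it requires information about how the Hessian varies, which must be supplied or learned.

### 1.1 Literature Review

Nesterov & Spokoiny (2017) introduced accelerated Gaussian methods. Yue et al. (2023) replaced the dimension by spectral sums, and observed that momentum gives the rate $\sqrt{d\operatorname{tr}\mathbf M/\lambda_{\min}}$ on quadratics. Quadratic regularity is due to Frangella et al. (2023). It is related to Hessian stability (Karimireddy et al., 2018), under which Carmon et al. (2020) accelerate in the metric of one Hessian. With function values, that approach costs $\mathcal O(d\kappa\log(1/\varepsilon))$, the best earlier bound of this type that we know.

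Dorn et al. (2026) proved a lower bound for quadratics, which we use. For functions that are $L$-smooth in an arbitrary norm, with a minimizer within distance $R$, they record an upper bound derived from Gorbunov et al. (2022) and leave a general gap. In the best coordinates, that bound is $\mathcal O(d\Delta\sqrt{LR^2/\varepsilon})$ values. Our Theorem 4.3 replaces $\Delta$ by $\log(2\Delta)$ for every norm.

Our upper bounds borrow several tools:

- stochastic acceleration (Lan, 2012) and linear coupling (Allen-Zhu & Orecchia, 2017);
- Gaussian smoothing of mirror potentials (Abernethy et al., 2014), which is related to the Steiner-point method of Loginov et al. (2026);
- the log-determinant argument of optimal design (Kiefer & Wolfowitz, 1960);
- two theorems of convex geometry, stated in Appendix A.

Our round lower bound uses local smoothing (Guzmán & Nemirovski, 2015) and randomly hidden directions (Diakonikolas & Guzmán, 2020). The hard functions in those two papers are not strongly convex, so they do not serve here.

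### 1.2 Contributions

- For every known norm and every batch size, we give a Gaussian method that uses $\tilde{\mathcal O}(\sqrt\kappa(\Delta+d/b))$ rounds of exact values.
- We show that this is the worst-case complexity up to logarithms, jointly in $\kappa,\Delta,d,b$, for large $d$ and $\varepsilon\le1/\kappa$. In the worst case over norms, about $d/\sqrt\kappa$ values per round are as useful as full gradients and Hessians.
- We prove that Hessians at prescribed points leave a cost of $\Omega(d\min\{d,\kappa\})$ values when $\varepsilon\le\kappa^{-2}$.
- Starting from one Hessian, we attain $\tilde{\mathcal O}(d\sqrt\kappa\log(1/\varepsilon))+\operatorname{poly}(d,\kappa)$ exact values by learning the sampling covariance.

## 2 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\mathbf M(x)=\nabla^2f(x)$, and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

**Assumption 2.1.** The function $f$ is $C^2$ with positive definite Hessians, and for all $x,y,z$,
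$$\tfrac{\gamma_l}2\|y-x\|_{\mathbf M(z)}^2\le D_f(y,x)\le\tfrac{\gamma_u}2\|y-x\|^2_{\mathbf M(z)}.$$

Letting $y\to x$ gives $\gamma_l\mathbf M(z)\preceq\mathbf M(x)\preceq\gamma_u\mathbf M(z)$. Since $\min\{\gamma_u,1/\gamma_l\}\le\kappa=\sqrt{\gamma_u/\gamma_l}$, we get

$$\mathbf M(x)\preceq\kappa\,\mathbf M(z)\quad\text{for all }x,z. \tag{2}$$

We call such a function *$\kappa$-regular*. Conversely, (2) implies Assumption 2.1 with $\gamma_u=1/\gamma_l=\kappa$.

For a normed space $X=(\mathbb R^d,\|\cdot\|)$ with dual norm $\|\cdot\|_*$, let $\mathcal F(X,\kappa)$ consist of the $C^2$ functions satisfying
$$\|v\|^2\le v^\top\mathbf M(x)v\le\kappa\|v\|^2\quad\text{for all }x,v.$$
Its members are $\kappa$-regular. Every $\kappa$-regular function belongs to such a class: take $\|v\|^2=\sup_x v^\top\mathbf M(x)v/\kappa$.

The Banach–Mazur distance $\Delta(X)$ is the least $\Delta$ for which some quadratic form $Q$ satisfies $\|v\|^2\le Q(v)\le\Delta^2\|v\|^2$. If $\mathcal F(X,\kappa)$ is nonempty, then $\Delta(X)\le\sqrt\kappa$.

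**Assumption 2.2.** In each round, a randomized algorithm chooses at most $b$ points and receives their exact values. It has a fixed query budget, and other computation is free. It knows $\kappa$ and a bound $G_0\ge f(0)-f^*$. For every admissible $f$, it must output $\hat x$ with $f(\hat x)-f^*\le\varepsilon G_0$ with probability at least $2/3$.

Throughout, $0<\varepsilon\le1/2$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Our lower bounds also apply to the finite sums of [SGZO], by taking all summands equal. Our upper bounds concern only its noiseless case.

## 3 Algorithm Description

We first treat a convex function with $D_f(y,x)\le\frac12\|y-x\|^2$ and a minimizer in the unit ball of $X$. Fix $1\le b\le d$ and put $\Delta=\Delta(X)$. After replacing the norm by a 2-equivalent one, we may assume that it and its dual are strictly convex. This affects only absolute constants.

For $\xi\sim\mathcal N(0,\mathbf I)$, put $\ell^2=\mathbb E\|\xi\|^2$ and $\ell_*^2=\mathbb E\|\xi\|_*^2$. Lemmas A.1 and A.2 provide coordinates and a subspace $F$ of dimension at most $b$ such that

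$$\ell\ell_*\le Cd\log(2\Delta),\qquad \min_{w\in F}\|v+w\|\le C_0\ell|v|/\sqrt b\quad\text{for all }v. \tag{3}$$

With $Q$ as in Section 2, define
$$\Phi_0(S)=\max_{\|x\|\le1}\Big\{\langle S,x\rangle-\frac{Q(x)}{2\Delta^2}\Big\},\qquad\Phi(S)=\mathbb E\,\Phi_0(S+\xi/\ell_*).$$
The parameters are
$$B=\frac{9C_0^2\ell^2}b,\quad\Gamma=4\Delta^2+\frac{192B\ell_*^2}b,\quad a_t=\frac{t+1}\Gamma,\quad A_t=\frac{t(t+1)}{2\Gamma},\quad\tau_t=\frac{a_t}{A_{t+1}}.$$

---

**Algorithm 1: Accelerated Gaussian method in a normed space**

Set $x_0=S_0=0$ and write $z_t=\nabla\Phi(S_t)$. For $t=0,\dots,N-1$:

1. Set $y=(1-\tau_t)x_t+\tau_tz_t$. Let $g$ denote the unknown gradient $\nabla f(y)$.
2. Draw $u_1,\dots,u_b\sim\mathcal N(0,\mathbf I)$. Query the derivatives at $y$ along these vectors and along a basis of $F$.
3. Compute $g_F=\arg\min\{\|p\|_*:p-g\perp F\}$ and $w=\arg\max_{w\in F}\{\langle g,w\rangle-\frac12\|w\|^2\}$.
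4. Compute $\hat r=\frac1b\sum_i\langle g-g_F,u_i\rangle u_i$. Let $v$ be the element of least norm in $\hat r+F$.
5. Set $S_{t+1}=S_t-a_t(g_F+\hat r)$ and $x_{t+1}=y+\tau_t(z_{t+1}-z_t)-w/4-v/(8B)$.

---

Step 3 uses only the restriction of $g$ to $F$. Step 4 applies the ZSG estimator to the residual $r=g-g_F$. Appendix D replaces the directional derivatives by finite differences.

**Lemma 3.1.** *Given the past, $\hat r$ has the law of $\rho r+\sqrt{\rho/b}\,|r|\,\xi'$, where $\rho\sim\chi_b^2/b$ and $\xi'$ is an independent standard Gaussian on $r^\perp$. Moreover,*
$$\mathbb E\hat r=r,\qquad \mathbb E\langle r,v\rangle=|r|^2,\qquad \mathbb E\|v\|^2\le B|r|^2.$$

## 4 Main Theoretical Results

We begin with two lemmas, in which expectations are conditional on the past. They show that the descent gained and the noise incurred are both proportional to $|r|^2$. All proofs are in the appendices.

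**Lemma 4.1.** $\mathbb Ef\big(y-w/2-v/(4B)\big)\le f(y)-|r|^2/(8B)$.

**Lemma 4.2.** $\mathbb E\langle r-\hat r,z_{t+1}\rangle\le6a_t\ell_*^2|r|^2/b$.

**Theorem 4.3.** *Let $X$ be any $d$-dimensional normed space, $\Delta=\Delta(X)$ and $1\le b\le d$. Let $f$ be convex and $L$-smooth in $X$, with a minimizer of norm at most $R$. After rescaling, Algorithm 1 uses at most $2b$ directional derivatives per iteration and satisfies*
$$\mathbb Ef(x_N)-f^*=\mathcal O\Big(\frac{LR^2}{N^2}\Big(\Delta+\frac db\log(2\Delta)\Big)^2\Big).$$

**Corollary 4.4.** *For every known $X$ and every $b\ge1$, the class $\mathcal F(X,\kappa)$ can be solved under Assumption 2.2 in*
$$\mathcal O\Big(\sqrt\kappa\Big(\Delta+\frac db\log(2\Delta)\Big)J\log(3J)\Big)$$
*rounds, where $\Delta=\Delta(X)$.*

The first term does not shrink as the batch grows. The next theorem shows that it cannot be removed.

**Theorem 4.5.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $1\le\Delta\le\sqrt\kappa$, $d\ge\kappa^{16}\log(2b)$ and $\varepsilon\le1/\kappa$. For some $d$-dimensional $X$ with $\Delta(X)\le\Delta$, every algorithm for $\mathcal F(X,\kappa)$ needs $c\Delta\sqrt\kappa/\log^3\kappa$ rounds. This holds even if $X$ is known and each query also returns the gradient and the Hessian.*

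**Corollary 4.6.** *In the parameter range of Theorem 4.5, the optimal number of rounds, in the worst case over known spaces with $\Delta(X)\le\Delta$, is*
$$\tilde\Theta\big(\sqrt\kappa\,(\Delta+d/b)\big).$$
*Here $\tilde\Theta$ hides factors polylogarithmic in $\kappa$ and $1/\varepsilon$. In the worst case over all known norms, it is*
$$\tilde\Theta\Big(\Big(\frac{\gamma_u}{\gamma_l}\Big)^{1/2}+\frac db\Big(\frac{\gamma_u}{\gamma_l}\Big)^{1/4}\Big).$$

Thus batching gives a linear speedup up to $b\approx d/\sqrt\kappa$, and essentially none beyond it in the worst case. The rule of thumb quoted in [SGZO] prices a gradient at $d$ values. For this class, the ratio of the two worst-case complexities is only about $d/\sqrt\kappa$.

We now drop the assumption that the norm is known.

**Theorem 4.7.** *Let $\kappa\ge18$ and $\varepsilon\le\kappa^{-2}$, and fix a finite set $Z\subset\mathbb R^d$. An algorithm that solves every $\kappa$-regular $f$ with $\mathbf M(z)=\mathbf I$ for all $z\in Z$ needs $\Omega(d\min\{d,\kappa\})$ values.*

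For $d\ge\kappa$ and $\varepsilon=\kappa^{-2}$, whitening with momentum is therefore nearly the best use of one Hessian. Knowing the norm saves a further factor of about $\sqrt\kappa$. At high accuracy this difference becomes an additive overhead.

**Theorem 4.8.** *Given $\mathbf M(0)$, Algorithm 2 of Appendix C.4 solves every $\kappa$-regular function under Assumption 2.2 with*
$$\mathcal O\big(d\sqrt\kappa\,J\log(2d\kappa J)\big)+\operatorname{poly}(d,\kappa)$$
*values. The bound does not depend on the Hessian spectrum.*

## 5 Conclusion and Future Work

With exact values and a known norm, the exponent of $\gamma_u/\gamma_l$ in the query bound falls from $1$ to $1/4$. In large dimension it can fall no further. The optimal exponent for rounds is $1/2$, and one method attains both.

These are oracle bounds, and we do not claim that Algorithm 1 is cheap to run for every norm. We leave open the exact logarithms, the best overhead in Theorem 4.8, and the corresponding trade-off with stochastic noise.

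## A Several Useful Lemmas

**Lemma A.1** (Lewis; Figiel–Tomczak-Jaegermann; Pisier. See Pisier, 1989, Chapters 2–3). *Every $d$-dimensional normed space has linear coordinates in which $\ell\ell_*\le Cd\log(2\Delta(X))$, with $C$ absolute.*

**Lemma A.2** (Milman; Pajor–Tomczak-Jaegermann. See Pisier, 1989, Chapter 5). *For $1\le b\le d$, there is a subspace $F$ with $\dim F\le b$ such that $|r|\le C_0\ell\|r\|_*/\sqrt b$ for all $r\perp F$. The constant $C_0\ge1$ is absolute.*

The second part of (3) follows because $\min_{w\in F}\|v+w\|=\max\{\langle r,v\rangle:r\perp F,\ \|r\|_*\le1\}$.

**Lemma A.3** (Dorn et al., 2026, Corollary 2.4). *Let $L\ge32\mu>0$. Consider quadratics with Hessian spectrum in $[\mu,L]$ and minimizer in the Euclidean unit ball. A randomized algorithm that attains error at most $\mu$ on each of them with probability $2/3$ needs at least $\frac d{4096}\min\{d,\sqrt{L/\mu}\}$ exact values.*

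We also use the heat identity. If $\varphi\in C^2$ has bounded Hessian and $\xi\sim\mathcal N(0,\Sigma)$, then

$$\mathbb E\varphi(y+\xi)-\varphi(y)=\tfrac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\varphi(y+\sqrt\lambda\,\xi)\big)\,d\lambda. \tag{4}$$

The next lemma is the building block for Theorem 4.5. Fix $T=2^h\ge2$, $2\le k\le T$, $p=h+1$ and $\beta\in(0,1)$. For $y\in\mathbb R^k$ with mean $\bar y$, define
$$\phi(y)=\max_{j}\Big\{\Big(2-\frac{j-1}{2k}\Big)\|y\|_\infty-3y_j\Big\},$$
$$\Psi(y,\theta)=\min_{w\ge0,\;y'\in\mathbb R^k}\Big\{(\bar y-w)^2+\Big(\beta w+\frac\theta\beta\Big)^2+(w+\phi(y')-\theta)_+^2+1000k\|y-y'\|_p^2\Big\}.$$
The function $\phi$ is convex and 5-Lipschitz in $\|\cdot\|_\infty$.

**Lemma A.4.** *The function $\Psi$ is nonnegative, convex and differentiable. For $\theta>0$ and $\nu=\theta/(200T)$, the following hold.*

*(a) $D_\Psi((y+\zeta,\theta+s),(y,\theta))\le4001hk\|\zeta\|_\infty^2+2s^2/\beta^2$.*

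*(b) $|\partial_\theta\Psi|\le2\sqrt\Psi/\beta$, $\ \Psi\le26\|y\|_\infty^2+\theta^2/\beta^2$, and $\Psi(\mathbf 1,\theta)\le(\beta+\theta/\beta)^2$.*

*(c) If $\|y\|_\infty\le\nu$, then $\Psi=\bar y^2+\theta^2/\beta^2$. For each $l\le k$, on the set where $|y_j|\le\nu$ for all $j\ge l$, the quantity $\Psi-\bar y^2$ depends only on $y_1,\dots,y_l,\theta$.*

*Proof.* Partial minimization preserves convexity. Freezing a minimizer $(w,y')$ gives a differentiable function that touches $\Psi$ from above. Hence $\Psi$ is differentiable with the same gradient, and its Bregman divergence is no larger.

The Bregman divergence of $\|\cdot\|_p^2$ is at most $(p-1)\|\zeta\|_p^2\le4h\|\zeta\|_\infty^2$, which gives (a). The derivative $\partial_\theta\Psi$ is a difference of two nonnegative terms, each at most $2\sqrt\Psi/\beta$. The remaining bounds in (b) follow from the choices $(w,y')=(0,y)$ and $(1,\mathbf 1)$, since $\phi(\mathbf 1)=-1$.

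For (c), define $\phi_l$ on $\mathbb R^l$ by the formula for $\phi$, keeping the same coefficients. Put
$$H_l=\min_{y'\in\mathbb R^l}\big\{(\phi_l(y')-\theta)_+^2+1000k\|y_{\le l}-y'\|_p^2\big\}.$$
We show that $\Psi=\bar y^2+\theta^2/\beta^2+H_l$ on the stated set. Write $Y=\|y\|_\infty$.

If $Y\le\theta/5$, then $H_l=0$, and $(0,y)$ attains the claimed value. This is optimal because the first two terms of the objective sum to at least $\bar y^2+\theta^2/\beta^2+2w(\theta-\bar y)$. This also proves the first assertion of (c).

If $Y>\theta/5$, then $\nu\le Y/(40k)$. Let $y'$ attain $H_l$, and put $e=\|y_{\le l}-y'\|_p$. Comparing with $y'=y_{\le l}$ gives $1000ke^2\le2(5Y)(5e)$, so $e\le Y/(20k)$. Extend $y'$ by $y'_j=y_j$ for $j>l$. Then
$$\|y'\|_\infty=\|y'_{\le l}\|_\infty\ge\tfrac{39}{40}Y,\qquad|y'_l|\le\tfrac{3Y}{40k}.$$
For $j>l$, term $j$ of $\phi(y')$ minus term $l$ is at most $-\frac{39Y}{80k}+\frac{12Y}{40k}<0$. Thus $\phi(y')=\phi_l(y'_{\le l})$. Since $\phi\ge\phi_l$ everywhere, $y'$ is optimal for $w=0$ and gives the claimed value.

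It remains to check that $w=0$ is optimal. Term $l$ shows that $\phi(y')\ge\frac32\cdot\frac{39}{40}Y-\frac9{80}Y\ge\bar y$. The minimum over $y'$ is convex in $w\in\mathbb R$. By the touching argument, its derivative at zero is $-2\bar y+2\theta+2(\phi(y')-\theta)_+\ge0$. ∎

## B Proof of Important Lemmas

### B.1 Proof of Lemma 3.1

The case $r=0$ is trivial. Otherwise, splitting each $u_i$ along $r$ and $r^\perp$ gives the stated law. We have $\mathbb E\rho=1$ and $\operatorname{Var}\rho=2/b$, so $\mathbb E\hat r=r$. Since $r\perp F$, we also have $\langle r,v\rangle=\langle r,\hat r\rangle$. By (3),
$$\|v\|\le\rho\,C_0\ell|r|/\sqrt b+\sqrt{\rho/b}\,|r|\,\|\xi'\|.$$
Now use $\mathbb E\rho^2\le3$, Jensen's bound $\mathbb E\|\xi'\|^2\le\ell^2$, and $\sqrt3C_0+1\le3C_0$. ∎

### B.2 Proof of Lemma 4.1

By the Hahn–Banach theorem, $s=\|g_F\|_*$ is the norm of $g$ restricted to $F$. Hence $\|w\|=s$ and $\langle g,w\rangle=s^2$. With $\eta=1/(4B)$, smoothness gives
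$$\begin{aligned}f(y-w/2-\eta v)-f(y)&\le-\tfrac{s^2}2-\eta\langle r,v\rangle+\eta s\|v\|+\tfrac{s^2}4+\eta^2\|v\|^2\\&\le-\eta\langle r,v\rangle+2\eta^2\|v\|^2.\end{aligned}$$
Take expectations and apply Lemma 3.1. ∎

### B.3 Proof of Lemma 4.2

The gradient of $\Phi_0$ lies in the unit ball. Gaussian integration by parts therefore gives, at every $S$,
$$\operatorname{tr}\nabla^2\Phi(S)=\ell_*\,\mathbb E\langle\xi,\nabla\Phi_0(S+\xi/\ell_*)\rangle\le\ell_*^2.$$
Since $\Phi$ is convex, this also gives $\nabla^2\Phi\preceq\ell_*^2\mathbf I$.

Put $S=S_t-a_tg$ and $\omega=a_t(r-\hat r)$, so that $S_{t+1}=S+\omega$. Convexity and Jensen's inequality give
$$\mathbb E\langle\omega,\nabla\Phi(S+\omega)\rangle\le\mathbb E\Phi(S+2\omega)-\mathbb E\Phi(S+\omega)\le\mathbb E\Phi(S+2\omega)-\Phi(S).$$
Condition on $\rho$. By (4), the Gaussian part of $2\omega$ adds at most $2a_t^2\rho|r|^2\ell_*^2/b$. The remaining part, $2a_t(1-\rho)r$, has mean zero and adds at most $2a_t^2|r|^2\ell_*^2\operatorname{Var}\rho$. The expected total is at most $6a_t^2\ell_*^2|r|^2/b$. ∎

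## C Proof of Main Theorems

### C.1 Proof of Theorem 4.3

Normalize $L=R=1$. Put $e_t=f(x_t)-f^*$ and $\delta_t=z_{t+1}-z_t$. Convexity at $y$ gives

$$A_{t+1}(f(y)-f^*)\le A_te_t+a_t\langle g,z_t-x^*\rangle. \tag{5}$$

The point $x_{t+1}$ is the midpoint of $y+2\tau_t\delta_t$ and the point in Lemma 4.1. Apply smoothness to the first and the lemma to the second. Conditionally on the past,
$$A_{t+1}\mathbb Ee_{t+1}\le A_te_t+a_t\mathbb E\langle g,z_{t+1}-x^*\rangle+\frac{a_t^2}{A_{t+1}}\mathbb E\|\delta_t\|^2-\frac{A_{t+1}|r|^2}{16B}.$$

The regularizer in $\Phi_0$ is $\Delta^{-2}$-strongly convex in $\|\cdot\|$. Hence $\Phi_0$ and $\Phi$ are convex and $\Delta^2$-smooth in $\|\cdot\|_*$. For $P_t=\Phi(S_t)-\langle S_t,x^*\rangle$, co-coercivity gives
$$P_{t+1}-P_t\le-a_t\langle g_F+\hat r,z_{t+1}-x^*\rangle-\frac{\|\delta_t\|^2}{2\Delta^2}.$$

Add the last two inequalities and apply Lemma 4.2. The expected change of $A_te_t+P_t$ is at most
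$$\Big(\frac{a_t^2}{A_{t+1}}-\frac1{2\Delta^2}\Big)\mathbb E\|\delta_t\|^2+\Big(\frac{6a_t^2\ell_*^2}b-\frac{A_{t+1}}{16B}\Big)|r|^2.$$
Both coefficients are nonpositive because $a_t^2/A_{t+1}\le2/\Gamma$.

We have $P_0\le\mathbb E\|\xi\|_*/\ell_*\le1$. Also $P_N\ge-1/2$, since $\Phi\ge\Phi_0$. Therefore $\mathbb Ee_N\le3\Gamma/N^2$. Finally, $\Gamma=4\Delta^2+1728C_0^2(\ell\ell_*/b)^2$, and (3) completes the proof. ∎

### C.2 Proof of Theorem 4.5

Variances over dyadic intervals provide strong convexity in a maximum norm, but their $-\bar y^2$ terms would expose hidden directions. We use $\Psi$ to cancel those terms.

**Parameters.** Put $\kappa'=\kappa/(10^5\log_2^3\kappa)$. Let $T=2^h$ be the largest power of two not exceeding $\min\{\Delta^2+1,\kappa'\}$. Set
$$m=\lfloor\sqrt{\kappa'/T}\rfloor,\qquad n=m(T-1),\qquad\beta=\kappa^{-3}.$$
For large $\kappa_0$,
$$T\ge2,\qquad10^5h^3Tm^2\le\kappa,\qquad c\Delta\sqrt\kappa/\log^3\kappa\le n\le\kappa.$$

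Split $x=(x_1,\dots,x_n)$ into blocks of dimension at least $D=\lfloor d/n\rfloor$. For $s=1,\dots,m$, let $K_s=\{(s-1)(T-1),\dots,s(T-1)\}$, which has $T$ elements. Define
$$\|v\|^2=\sum_{s=1}^m\ \max_{j\in K_s\setminus\{\min K_s\}}|v_j|^2.$$
Then $\|v\|^2\le|v|^2\le(T-1)\|v\|^2$, so $\Delta(X)\le\Delta$.

**The function.** Halve each $K_s$ repeatedly. Let $\mathcal I$ be the collection of all resulting intervals with at least two elements, including the $K_s$ themselves. There are $n$ of them.

Choose independent uniform unit vectors $u_j$ in the blocks. Put $z_j=\langle u_j,x_j\rangle$, with the convention $z_0=|x_0|=1$. With $R(x)=\sqrt{1+|x|^2}$ and $\theta(x)=\beta^2R(x)$, define
$$q(x)=\sum_{I\in\mathcal I}\Big(\frac1{|I|}\sum_{j\in I}|x_j|^2-\bar z_I^2\Big),\qquad W(x)=q(x)+\sum_{I\in\mathcal I}\Psi(z_I,\theta(x)).$$

**Conditioning.** For a displacement $v$, put $\zeta_j=\langle u_j,v_j\rangle$ and $v_j^\perp=v_j-\zeta_ju_j$, both zero at $j=0$. Then
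$$q_0(v):=D_q(x+v,x)=\sum_I\Big(\frac1{|I|}\sum_{j\in I}|v_j^\perp|^2+\operatorname{Var}_I\zeta\Big).$$
The mean of $\zeta$ on either half of $I$ is within $\sqrt{\operatorname{Var}_I\zeta}$ of its mean on $I$. Summing over the $h$ levels shows that the squared oscillation of $\zeta$ on $K_s$ is at most $4h\sum_{I\subseteq K_s}\operatorname{Var}_I\zeta$.

Consecutive sets $K_s$ overlap and $\zeta_0=0$, so $\max_j\zeta_j^2\le4hm\sum_I\operatorname{Var}_I\zeta$. Every index also lies in an interval of size two. Hence

$$\|v\|^2\le\sum_j|v_j^\perp|^2+m\max_j\zeta_j^2\le4hm^2q_0(v). \tag{6}$$

The chain rule gives
$$D_W=q_0+\sum_ID_\Psi+\sum_I\partial_\theta\Psi\cdot D_\theta.$$
Lemma A.4(b) gives $|\partial_\theta\Psi|\le11R(x)/\beta$. The function $\theta$ is $\beta^2$-Lipschitz and satisfies $0\le D_\theta\le\beta^2|v|^2/(2R(x))$. The last sum and the terms $2s^2/\beta^2$ of Lemma A.4(a) therefore have total magnitude at most
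$$8\beta n|v|^2\le\frac{\|v\|^2}{8hm^2}.$$
Also $\sum_{I\subseteq K_s}|I|=hT$ and $\sum_s\max_{j\in K_s}|v_j|^2\le2\|v\|^2$. Combining these facts with (6) and Lemma A.4(a),
$$\frac{\|v\|^2}{8hm^2}\le D_W(x+v,x)\le10^4h^2T\|v\|^2.$$

Put $\delta=\beta^2/(200T)\ge\kappa^{-7}$. Let $f$ be $4hm^2W$ convolved with a smooth symmetric density supported in the Euclidean ball of radius $\delta/8$. Convolution preserves the Bregman bounds, so $f\in\mathcal F(X,\kappa)$. Moreover, $0\le f-4hm^2W\le\kappa\delta^2$.

**The gap.** At $x^\circ=(u_1,\dots,u_n)$, Lemma A.4(b) gives $W(x^\circ)\le6n^2\beta^2$. Hence $0\le f^*\le1/4$. Only $h$ intervals contain the index $0$, so $W(0)\le29h$, and $G_0=\kappa/100$ is a valid initial bound.

Since $q(x)=q_0(x-x^\circ)$, inequality (6) gives $f(x)\ge|x_n-u_n|^2$. Consequently,

$$|\langle u_n,x_n\rangle|\le|x_n|/2\quad\Longrightarrow\quad f(x)-f^*\ge\tfrac34-\tfrac14>\varepsilon G_0. \tag{7}$$

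**One direction per round.** Define $f^{(i)}$ in the same way as $f$, but with $z_j$ replaced by zero for $j>i$. It depends only on $u_1,\dots,u_i$. Suppose that

$$|\langle u_j,x_j\rangle|\le\delta|x_j|/2\quad\text{for all }j\ge i. \tag{8}$$

At every point within distance $\delta/4$ of $x$, we then have $|z_j|\le\delta R=\theta/(200T)$ for $j\ge i$. Apply Lemma A.4(c) to the intervals that contain $i$ or lie beyond it. This shows that $f=f^{(i)}$ in a neighborhood of $x$.

Run any algorithm for $n-1$ rounds, answering round $i$ with $f^{(i)}$. Treat its output as a query in round $n$. The queries of round $i$ are independent of $u_i,\dots,u_n$. By spherical concentration, all queries satisfy their condition (8), except with probability at most
$$2n^2b\,e^{-D\delta^2/8}\le2n^2b\,(2b)^{-\kappa/16}\le\tfrac14.$$
Outside this event, the run coincides with the run on $f$, and (7) shows that it fails. Some fixed choice of the $u_j$ therefore has success probability at most $1/4$. Thus at least $n$ rounds are needed. ∎

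### C.3 Proof of Theorem 4.7

Put $k=\kappa/3$. Let $q$ be a quadratic as in Lemma A.3, with $\mu=1/k$, $L=k$ and Hessian $\mathbf A$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Choose $\rho\le1/(2k)$ so that the balls of radius $\rho$ about the points of $Z$ are disjoint. Define
$$f(x)=q(x)+\frac12\sum_{z\in Z}\chi\Big(\eta\log\frac{|x-z|}\rho\Big)(x-z)^\top(\mathbf I-\mathbf A)(x-z).$$
This function is smooth and has Hessian $\mathbf I$ on $Z$.

For $0<\eta\le1$, the gradient and Hessian of each cutoff have sizes $\mathcal O(\eta/|x-z|)$ and $\mathcal O(\eta/|x-z|^2)$. Hence $\mathbf M(x)$ is a convex combination of $\mathbf A$ and $\mathbf I$, plus an error of norm $\mathcal O(\eta k)$. Choose $\eta$, depending only on $k$, so that the error is at most $1/(2k)$. Then $\mathbf M(x)$ lies between $1/2$ and $3/2$ times that combination. Any two such combinations are within a factor $k$ of each other, so $f$ is $\kappa$-regular.

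Three values of $q$ determine one value of $f$, because
$$(x-z)^\top\mathbf A(x-z)=q(x)+q(2z-x)-2q(z).$$
Also $|f-q|\le k\rho^2/2$, so $G_0=k$ is valid. A successful output for $f$ has $q$-error at most $\varepsilon k+k\rho^2\le1/k$. Lemma A.3 now gives the claim. ∎

### C.4 Proof of Theorem 4.8

The algorithm maintains a matrix $\mathbf P$, initially $\mathbf M(0)$, and always works in coordinates where $\mathbf P=\mathbf I$. The intended invariant is

$$\mathbf P/(2\kappa)\preceq\mathbf M(x)\preceq2\kappa\mathbf P\quad\text{for all }x. \tag{9}$$

Put $N=\lceil320d\sqrt\kappa\rceil$ and $U=\lfloor40\kappa\log(2\kappa)\rfloor+1$. Let $k$ be an odd integer of order $\log(N(J+U))$, with a sufficiently large constant. Define $a_t,A_t,\tau_t$ as before, now with $\Gamma=1024d^2$.

Directional derivatives are computed by finite differences to absolute error $\sqrt{\varepsilon G_0/\kappa}/(100N)$. Under (9), a small enough known spacing achieves this. Write
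$$q_s(u)=\frac{f(y+su)+f(y-su)-2f(y)}{s^2},\qquad\mathbf H=\int_0^1\mathbb E\,\mathbf M(y+s\sqrt\lambda\,u)\,d\lambda.$$

---

**Algorithm 2: Gaussian method with a learned covariance**

Run $8(J+U)$ epochs. Each starts with $x_0=z_0$ equal to the best point queried so far. For $t=0,\dots,N-1$:

1. Set $y=(1-\tau_t)x_t+\tau_tz_t$. Let $s$ be the median absolute derivative along $k$ fresh Gaussian vectors, divided by $32d$. If $s=0$, stop.
2. Draw fresh Gaussian vectors $u_1,\dots,u_k$. If most of the $q_s(u_i)$ exceed $8d$, raise an *alarm*: compute an estimate $\hat{\mathbf H}$ as below, replace $\mathbf P$ by $\mathbf P+(\hat{\mathbf H}-\mathbf P)/(14\kappa)$, and end the epoch.
3. Otherwise, let $x_{t+1}$ be the best of the points $y\pm su_i$.
4. Draw a fresh Gaussian $u$ and compute the derivative $\hat g_u$ along it. Set $z_{t+1}=z_t-a_t\hat g_uu$.

Stop early after $U$ updates. Output the best point queried.

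---

We stop the analysis once a queried point has gap at most $\varepsilon G_0$. Until then, $g=\nabla f(y)$ satisfies $|g|^2\ge\varepsilon G_0/\kappa$, so derivative errors are at most $|g|/(100N)$.

**Failure events.** There are three kinds.

First, the median of $k$ values $|\langle g,u_i\rangle|$ may lie outside $[0.51|g|,0.99|g|]$. By Hoeffding's inequality, this has probability at most $2e^{-k/50}$.

Second, an alarm may occur although $\operatorname{tr}\mathbf H\le2d$. We have $q_s\ge0$, and (4) gives $\mathbb Eq_s(u)=\operatorname{tr}\mathbf H$. By Markov's and Hoeffding's inequalities, this event has probability at most $e^{-k/8}$.

Third, the estimate may have $\|\hat{\mathbf H}-\mathbf H\|_F>1/(4\kappa)$. We take $\hat{\mathbf H}$ to be an average of independent copies of
$$\tfrac12q_{s\sqrt\lambda}(u)(uu^\top-\mathbf I),\qquad\lambda\sim\mathrm{Unif}(0,1).$$
Gaussian integration by parts shows that it is unbiased. Since $q_{s\sqrt\lambda}(u)\le2\kappa|u|^2$, each copy has second moment $\mathcal O(\kappa^2d^4)$. Thus $\mathcal O(\kappa^4d^4U)$ copies make the failure probability at most $1/(50U)$.

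By the choice of $k$, the probability of any failure is at most $1/25$. We also stop the analysis at the first failure.

**There are fewer than $U$ updates.** The matrix $\mathbf H$ is an average of Hessians, and an accurate estimate satisfies $\mathbf H/2\preceq\hat{\mathbf H}\preceq3\mathbf H/2$. By (2), each update therefore preserves (9).

At an alarm, the eigenvalues $\lambda_i$ of $\hat{\mathbf H}$ lie in $[0,3\kappa]$ and have sum $\Lambda\ge7d/4$. Hence $\Lambda-d\ge3\Lambda/7$ and $\sum_i(\lambda_i-1)^2\le3\kappa\Lambda$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the update increases $\log\det\mathbf P$, measured in fixed coordinates, by at least
$$\frac{3\Lambda}{7\cdot14\kappa}-\frac{3\kappa\Lambda}{(14\kappa)^2}\ge\frac d{40\kappa}.$$
By (9), the total increase is at most $d\log(2\kappa)$. This proves the claim.

**Epochs without an alarm.** If step 2 raises no alarm, some $i$ satisfies both $q_s(u_i)\le8d$ and $|\langle g,u_i\rangle|\ge|g|/2$. Since $|g|/(64d)\le s\le|g|/(32d)$ and $D_f(y\pm su_i,y)\le s^2q_s(u_i)$,
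$$f(x_{t+1})\le f(y)-\frac{s|g|}2+8ds^2\le f(y)-\frac{|g|^2}{256d}.$$

For step 4, use $\mathbb E|\langle g,u\rangle u|^2\le3d|g|^2$. Separate the derivative error with $|p+p'|^2\le(1+1/N)|p|^2+(1+N)|p'|^2$. This gives
$$\mathbb E\tfrac12|z_{t+1}-x^*|^2\le\big(1+\tfrac1N\big)\Big(\tfrac12|z_t-x^*|^2-a_t\langle g,z_t-x^*\rangle+2a_t^2d|g|^2\Big).$$

Put $e_t=f(x_t)-f^*$ and $V_t=A_te_t+\frac12|z_t-x^*|^2$. Set $V_t=0$ once the epoch is interrupted or the analysis stops. The last two displays, (5), and $a_t^2/A_{t+1}\le1/(512d^2)$ give $\mathbb EV_{t+1}\le(1+1/N)\mathbb EV_t$.

By (9), $V_0\le2\kappa e_0$. Hence $\mathbb EV_N\le6\kappa e_0\le A_Ne_0/8$. Call an epoch *wasted* if it runs to completion without halving the gap. By Markov's inequality, each epoch is wasted with probability at most $1/4$.

Applying Markov's inequality again, fewer than $7(J+U)$ epochs are wasted with probability at least $5/7$. If in addition no failure occurs, then either the target is reached early or at least $J$ epochs halve the gap. The success probability is therefore at least $5/7-1/25>2/3$. The number of values is $\mathcal O(kN(J+U)+\kappa^4d^4U^2)$, which is the stated bound. ∎

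## D Proof of Main Corollaries

### D.1 Proof of Corollary 4.4

Run Algorithm 1 with batch size $b'=\min\{b,d\}$. Replace each derivative along $u$ by $(f(y+\alpha u)-f(y))/\alpha$. An iteration then uses at most $2b'+1$ values, which fit in three rounds.

In the normalization $L=R=1$, each difference has error at most $\alpha\|u\|^2/2$. Fix the Gaussian draws. Every update is continuous in the answers, because both norms are strictly convex. The gradients of all admissible $f$ are 1-Lipschitz and satisfy $\|\nabla f(x)\|_*\le1+\|x\|$. Induction over the iterations therefore shows that, as $\alpha\to0$, the final function value converges to that of the exact method, uniformly in $f$. Convergence for every draw implies convergence in probability, so one $\alpha$ serves the whole normalized class.

Suppose that the current gap is at most $G$. Center the method at the current point, and take $L=\kappa$, $R=\sqrt{2G}$ and $N=\lceil10\sqrt{\Gamma\kappa}\rceil$. By C.1, the exact method has expected gap at most $G/16$. It thus has gap at most $G/4$ with probability at least $3/4$. For small $\alpha$, the finite-difference method has gap at most $G/2$ with probability at least $1/2$.

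Keeping the best of $\lceil\log_2(3J)\rceil$ independent runs reduces the failure probability to $1/(3J)$. Perform $J$ such phases and take a union bound. ∎

### D.2 Proof of Corollary 4.6

Corollary 4.4 gives the upper bound. Theorem 4.5 gives the term $\Delta\sqrt\kappa$ of the lower bound.

For the other term, take $X$ Euclidean and apply Lemma A.3 with $\mu=1$, $L=\kappa$ and $G_0=\kappa/2$. Since $\varepsilon G_0\le1$ and $d\ge\sqrt\kappa$, every algorithm needs $\Omega(d\sqrt\kappa)$ values, and hence $\Omega(d\sqrt\kappa/b)$ rounds.

The larger of the two lower bounds is at least half their sum. Taking $\Delta=\sqrt\kappa$ covers all nonempty classes and gives the last statement. ∎
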